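\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Which Agents Need Self-Confidence\\ in Arc-Balanced and Cut-Balanced Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In discrete-time averaging with arc-balance or cut-balance over time windows, the persistent graph decides consensus, provided that every self-weight is bounded away from zero. We ask which agents need this bound, and impose it only on a prescribed set of \emph{confident} agents. With the window length and balance ratio arbitrary, we obtain two exact answers. Arc-balance forces consensus for a given persistent digraph if and only if every cycle contains a confident agent and any two \emph{enclaves} (a generalization of source components) share one. Cut-balance forces consensus within each persistent component, for all persistent graphs contained in a given digraph, if and only if every cycle of that digraph contains a confident agent and no two cycles are \emph{linked}. Failure of either criterion is witnessed by periodic weights, and both criteria are coNP-complete. The window length now matters. On a connected bidirectional network with at least three agents, instantaneous cut-balance allows the bound to be dropped for one agent per block and no more, while longer windows allow this exactly at the leaves. Convergence rates are given when non-persistent arcs have zero weight.
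\end{abstract}

\section{Introduction}

Repeated averaging is a basic model of opinion formation and of coordination in multi-agent systems \cite{DeG,PCC}. When the weights vary in time, consensus requires a directed spanning tree of persistent arcs, that is, arcs of infinite total weight \cite{SJ}. Such a tree is not enough in general \cite{Mo}, but it becomes enough when the weights are suitably balanced.

Two balance conditions are in common use. Arc-balance \cite{SJ} compares the weights of any two persistent arcs, and cut-balance \cite{HT,TN} compares the two flows across any cut. Xia, Shi, Meng, Cao and Johansson \cite{X} showed that it suffices to impose either condition on sums over windows of a fixed length. Other delayed forms of reciprocity were treated in \cite{MH,PCC,PFT}. In discrete time, these balance theorems assume that every agent has a self-weight bounded away from zero. Examples in \cite{X,CB} show that the assumption cannot be dropped for all agents at once.

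Several substitutes for self-confidence are known. For partially asynchronous iterations of one irreducible matrix, a single positive diagonal entry is enough \cite{LM}. Nowak \cite{No} replaces self-loops by an aperiodic core, a subgraph present at every step, and bounds all nonzero weights from below. Balanced asymmetry \cite{BM} strengthens cut-balance to pairs of sets of equal size. Touri and Nedi\'c \cite{TN} combine weak aperiodicity with a uniformly positive absolute probability sequence. For a finite set of matrices there is a combinatorial test of whether all products reach consensus \cite{BO}. These results do not say whose self-confidence the two balance theorems need.

In this paper we answer that question for arbitrary digraphs. We keep the balance conditions of \cite{X}, allow arbitrarily small arc weights, and bound the self-weights of a prescribed set of agents only. For each condition we obtain a necessary and sufficient graph criterion. Under arc-balance it concerns a given persistent graph, and under cut-balance it concerns all persistent graphs inside a given network. When every agent is confident, the consensus criteria of \cite{X} are recovered. Otherwise instantaneous and windowed reciprocity behave differently. On a complete network of three or more agents, the instantaneous cut-balance theorem needs the self-confidence of all agents but one, and the windowed theorem needs that of all agents.

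The arc-balance proof adapts the node-by-node estimates of \cite{SJ,X}. In the cut-balance case, \cite{X} shows that the product of the matrices in a window is cut-balanced with a positive diagonal, which fails here. We use instead the classical representation of averaging by a voter process \cite{HL,HP}, together with two new combinatorial lemmas on cycles.

Section \ref{s:main} states the results, and Sections \ref{s:p1}--\ref{s:p3} prove them. Section \ref{s:disc} discusses their scope, the rates and the complexity of the criteria. Section \ref{s:conc} concludes.

\section{Problem Formulation and Main Results}\label{s:main}

\subsection{Problem Formulation}

The nodes $\V=\{1,\dots,N\}$, $N\ge2$, hold real states that evolve from an initial time $t_0\ge0$ by
\begin{equation}\label{e:sys}
x(t+1)=A(t)x(t),\qquad A(t)=[a_{ij}(t)].
\end{equation}
Fix $\eta\in(0,1)$ and a set $\U\subseteq\V$ of \emph{confident} nodes. The nodes of $\D=\V\setminus\U$ are called \emph{diffident}.

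\begin{assumption}\label{a:1}
Each $A(t)$ is row-stochastic, and $a_{ii}(t)\ge\eta$ for all $i\in\U$ and $t\ge0$.
\end{assumption}

A diffident node may thus have any self-weight, including zero.

An arc is a pair $(j,i)$ with $j\ne i$. Its weight at time $t$ is $a_{ij}(t)$, and its \emph{flow} over a set of times is the sum of its weights. Paths and cycles are directed and simple. A path may have length zero, and a cycle may have length two. We also use the name of a cycle for its node set. The subgraph of $\G$ induced by $S$ is $\G[S]$. A \emph{source} is a node without in-neighbors, and a \emph{source component} is a strong component that no arc enters. A graph is \emph{reciprocal} if each of its arcs lies on one of its cycles.

\begin{definition}
The persistent graph $\G_p$ has node set $\V$ and consists of the arcs with infinite total flow. System (\ref{e:sys}) achieves componentwise consensus if, for all $t_0$ and $x(t_0)$, every state converges and nodes in the same strong component of $\G_p$ have the same limit. It achieves global consensus if, moreover, all the limits always coincide.
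\end{definition}

We measure disagreement by $\Psi(t)=\max_ix_i(t)-\min_ix_i(t)$. The maximum never increases and the minimum never decreases, so global consensus is equivalent to $\Psi(t)\to0$ for all solutions.

\subsection{Balance Conditions}

A \emph{window} is a set of $L$ consecutive times. The following conditions are those of \cite{X}.

\begin{assumption}[Arc-balance]\label{a:2}
There are $K\ge1$ and $L\ge1$ such that, over every window, the flow of any persistent arc is at most $K$ times the flow of any other persistent arc.
\end{assumption}

\begin{assumption}[Cut-balance]\label{a:3}
There are $K\ge1$ and $L\ge1$ such that, over every window and for every $S\subseteq\V$, the total flow leaving $S$ is at most $K$ times the total flow entering $S$.
\end{assumption}

A periodic sequence satisfies Assumption \ref{a:2} with $L$ equal to its period. It also satisfies Assumption \ref{a:3} if its persistent graph is reciprocal.

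\subsection{Main Results}

The criteria use two notions, both defined for a digraph $\G$.

\begin{definition}
An enclave is either a set consisting of one source, or a set $R$ of at least two nodes such that $\G[R]$ is strongly connected and every in-neighbor of a confident node of $R$ lies in $R$.
\end{definition}

\begin{definition}
The basin $B(Z)$ of a cycle $Z$ is the set of nodes that have a path to a diffident node of $Z$ containing no confident node of $Z$. Two cycles are linked if they have no confident node in common and each meets the basin of the other.
\end{definition}

Outside influence can enter an enclave only at a diffident node, where it may be overwritten before anyone hears it. The simplest linked pair consists of the two cycles of $a\leftrightarrows d\leftrightarrows b$, with $d$ diffident. We consider three properties of $\G$:
\begin{itemize}
\item[(G0)] Every cycle contains a confident node.
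\item[(G1)] Any two distinct enclaves have a confident node in common.
\item[(G2)] No two cycles are linked.
\end{itemize}

To state rates, divide the time from $t_0$ on into consecutive windows, and group these into consecutive \emph{rounds}. A round of type I ends with the first window after which some arc has flow at least $1$ in that round. A round of type II ends with the first window after which every nonempty proper set of nodes has outflow at least $1$ in that round.

\begin{theorem}\label{t:1}
(i) Let $\G$ be a digraph on $\V$. Global consensus is achieved for every sequence with $\G_p=\G$ satisfying Assumptions \ref{a:1} and \ref{a:2} if and only if $\G$ satisfies (G0) and (G1). Otherwise there is a periodic counterexample.

(ii) Let Assumptions \ref{a:1} and \ref{a:2} hold, let $\G_p$ satisfy (G0) and (G1), and let all non-persistent arcs have zero weight. After $n(N-1)$ rounds of type I,
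\[
\Psi(t)\le\Big(1-\frac12\Big(\frac{q^2}{2K}\Big)^{N-1}\Big)^n\Psi(t_0),\qquad q=\eta^{N(L+1)/(1-\eta)}.
\]
\end{theorem}

\begin{theorem}\label{t:2}
(i) Let $\G$ be a digraph on $\V$. Componentwise consensus is achieved for every sequence with $\G_p\subseteq\G$ satisfying Assumptions \ref{a:1} and \ref{a:3} if and only if $\G$ satisfies (G0) and (G2). In that case, such a sequence achieves global consensus if and only if $\G_p$ has a directed spanning tree. Otherwise there is a periodic counterexample with a non-convergent solution.

(ii) Let Assumptions \ref{a:1} and \ref{a:3} hold, let $\G_p$ be strongly connected and satisfy (G0) and (G2), and let all non-persistent arcs have zero weight. After $n2^N$ rounds of type II,
\begin{equation}\label{e:rate}
\Psi(t)\le\big(1-p^{2^N}\big)^n\Psi(t_0),\qquad
p=\frac{\eta^{NL}}{16LN^2M^{N^2}},\quad M=2KLN^2.
\end{equation}
\end{theorem}

In parts (i), the constants $K$ and $L$ may depend on the sequence. The third result fixes $L$. A graph is \emph{bidirectional} if it contains the reverse of each of its arcs. Its \emph{blocks} are the bridges and the maximal $2$-connected subgraphs of the associated undirected graph.

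\begin{theorem}\label{t:3}
Let $\G$ be a connected bidirectional graph on $\V$, let $N\ge3$, and fix $L$. Consider the sequences with $\G_p\subseteq\G$ that satisfy Assumption \ref{a:1}, and Assumption \ref{a:3} with this $L$ and some $K$.

(i) For $L=1$, they all achieve componentwise consensus if and only if every block of $\G$ contains at most one diffident node.

(ii) For $L\ge2$, they all achieve componentwise consensus if and only if every diffident node is a leaf of $\G$.
\end{theorem}

\begin{remark}
If $\U=\V$, the enclaves are the source components and all basins are empty. Then (G1) says that there is a directed spanning tree, while (G0) and (G2) always hold. This gives Theorems 1(i) and 2(i) of \cite{X}. At the other extreme, if one node lies on every cycle of $\G$, its confidence alone ensures (G0) and (G2).
\end{remark}

\section{Proof of Theorem \ref{t:1}}\label{s:p1}

We begin with two lemmas that are also needed for Theorem \ref{t:2}.

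\subsection{Key Lemmas}

Let $\tilde A(t)$ be obtained from $A(t)$ by moving the weight of each non-persistent arc to the diagonal entry of its row. Let $\varepsilon(t)$ be the total weight moved, so that $\sum_t\varepsilon(t)<\infty$. The first lemma is the usual $\ell_1$-approximation argument, as in \cite{TN}.

\begin{lemma}\label{l:red}
If $\tilde A$ achieves global or componentwise consensus, then so does $A$. If $\G_p$ has no directed spanning tree, then $A$ does not achieve global consensus.
\end{lemma}
\pf Let $x$ solve (\ref{e:sys}), let $T\ge t_0$, and let $\tilde x$ be driven by $\tilde A$ from $\tilde x(T)=x(T)$. Since $\tilde A(t)$ is stochastic and $\|(A(t)-\tilde A(t))x(t)\|_\infty\le\varepsilon(t)\Psi(t_0)$, we have
\[
\sup_{t\ge T}\|x(t)-\tilde x(t)\|_\infty\le\Psi(t_0)\sum_{t\ge T}\varepsilon(t).
\]
Letting $T\to\infty$ proves the first claim. Without a spanning tree, $\G_p$ has two source components. Let $x(t_0)$ be the indicator vector of one of them, with $t_0=T$ so large that the last sum is below $1/2$. Then $\tilde x$ stays at $1$ on that component and at $0$ on the other, so $\Psi(t)\not\to0$. \eop

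In the constructions, ``$i$ \emph{listens to} $j$'' means $a_{ij}=1-\eta$ and $a_{ii}=\eta$. For diffident $i$, ``$i$ \emph{copies} $j$'' means $a_{ij}=1$. Any weight not specified is put on the diagonal.

\begin{lemma}\label{l:per}
If $\G$ violates (G0) or (G1), then there is a periodic sequence satisfying Assumption \ref{a:1}, with $\G_p=\G$, that has a solution with $\Psi(t)=1$ for all $t$.
\end{lemma}
\pf Suppose first that a cycle $Z$ lies in $\D$. Give one node of $Z$ the state $1$ and all other nodes the state $0$. In a \emph{rotation}, all nodes of $Z$ copy their predecessors simultaneously. After each rotation, go through the arcs $(j,i)$ of $\G$ with both ends at $0$, and let $i$ listen to $j$. This schedule is periodic, and exactly one node is at $1$ at any time. Every arc not belonging to $Z$ misses some node of $Z$, so all arcs are used.

Now let (G0) hold, and let $R_0\ne R_1$ be enclaves without a common confident node. For $c=0,1$, put $U_c=R_c$ if $|R_c|=1$, and $U_c=R_c\cap\U$ otherwise. These sets are nonempty and disjoint. Start with state $1$ on $U_1$ and $0$ elsewhere, and treat the arcs $(j,i)$ of $\G$ in cyclic order. If $i\notin U_0\cup U_1$, let $i$ listen to $j$. If $i\in U_c$, then $j\in R_c$. Take a shortest path in $\G[R_c]$ from $U_c$ to $j$. Its nodes after the first are diffident and are not sources, so they lie outside $U_0\cup U_1$. Let them copy their predecessors one after another, and then let $i$ listen to $j$. The nodes of $U_c$ keep the state $c$ forever. \eop

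\subsection{Proof of Theorem \ref{t:1} (i) and (ii)}

Necessity in (i) follows from Lemma \ref{l:per}. The sequence $\tilde A$ inherits Assumptions \ref{a:1} and \ref{a:2}, so sufficiency follows from (ii) and Lemma \ref{l:red}. We prove (ii), writing $\G=\G_p$.

Sources now have self-weight $1$, and we may count them as confident without changing the enclaves. By (G0), every enclave then contains a confident node. Hence any two enclaves, distinct or not, share one.

\smallskip\noindent{\it Step 1.} By (G1), $\G$ has an arc, so all rounds are finite. In a round, each arc of $\G$ has flow between $1/K$ and $L+1$. Concavity of the logarithm gives $b\ge\eta^{(1-b)/(1-\eta)}$ for $b\in[\eta,1]$, as in \cite[Lemma 1]{X}. Hence the product of the self-weights of a confident node over a round is at least $q$.

Let $s_0<s_1<\cdots$ be the starting times of consecutive rounds, and let $m$ be the midpoint of the range of $x(s_0)$. The sets
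\[
\D\cup\{i\in\U:x_i(s_0)>m\}\quad\text{and}\quad\D\cup\{i\in\U:x_i(s_0)\le m\}
\]
cannot both contain an enclave. Suppose that the first, denoted $W_0$, contains none; the other case is symmetric. Put $y_i(t)=\max_jx_j(s_0)-x_i(t)$ for $t\ge s_0$. Then $y$ is a nonnegative solution of (\ref{e:sys}), and $y_i(s_0)\ge\Psi(s_0)/2$ outside $W_0$. Source components of $\G$ are enclaves, so $|W_0|\le N-1$.

\smallskip\noindent{\it Step 2.} Given a nonempty $W_r\subseteq W_0$, take a source component of $\G[W_r]$. It is not an enclave, so it contains a node $v$ of one of two kinds:
\begin{itemize}
\item[(a)] $v$ is confident and has an in-neighbor $j\notin W_r$;
\item[(b)] $v$ is diffident and has in-neighbors, all of them outside $W_r$.
\end{itemize}
Set $W_{r+1}=W_r\setminus\{v\}$. By construction, a diffident node outside $W_r$ has all its in-neighbors outside $W_r$.

\smallskip\noindent{\it Step 3.} Let $\mu_r=\min_{i\notin W_r}y_i(s_r)$. Then $y_i(t)\ge q\mu_r$ for $i\notin W_r$ and $s_r\le t\le s_{r+1}$. For confident nodes this follows from Step 1. For diffident nodes it follows by induction on $t$, since they average only over nodes outside $W_r$. In case (a),
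\[
y_v(s_{r+1})\ge q\sum_{t=s_r}^{s_{r+1}-1}a_{vj}(t)y_j(t)\ge\frac{q^2\mu_r}{K}.
\]
In case (b),
\[
y_v(s_{r+1})\ge\Big(1-\prod_{t=s_r}^{s_{r+1}-1}a_{vv}(t)\Big)q\mu_r\ge(1-e^{-1/K})q\mu_r\ge\frac{q\mu_r}{2K}.
\]
Thus $\mu_{r+1}\ge q^2\mu_r/(2K)$. Within $N-1$ rounds $W_r$ becomes empty, and the maximum of $x$ has then dropped by at least $\frac12(q^2/(2K))^{N-1}\Psi(s_0)$. Repeating the argument gives (ii). \eop

\section{Proof of Theorem \ref{t:2}}\label{s:p2}

We first reduce convergence to the existence of a certain ordered family of node sets. We then construct such a family from (G0) and (G2).

\subsection{Technical Preliminaries}

The following lemma is proved in Appendix A.

\begin{lemma}\label{l:thr}
Let Assumption \ref{a:3} hold. For every window and every $w\in(0,L]$, there is $\theta\in[wM^{-N^2},w]$ such that the arcs with flow at least $\theta$ form a reciprocal graph, and the remaining arcs have total flow at most $1/2$.
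\end{lemma}

A sequence of maps $f_t$ from the node set to itself moves a set of nodes according to
\begin{equation}\label{e:vot}
X(t+1)=\{i:f_t(i)\in X(t)\}.
\end{equation}
An arc $(j,i)$ \emph{fires} at time $t$ if $f_t(i)=j$. In the \emph{voter process} of $A$, the values $f_t(i)$ are independent, with $\Pr(f_t(i)=j)=a_{ij}(t)$. If $x(s)$ is the indicator vector of $X(s)$, induction gives
\begin{equation}\label{e:dual}
x_i(t)=\Pr(i\in X(t)),\qquad t\ge s.
\end{equation}

Let $e$ be an arc of a graph $\HH$. The maps in a window are \emph{of type} $(\HH,e)$ if $e$ fires at least once, and every other arc that fires belongs to $\HH$ and ends at a diffident node. An arc \emph{crosses} $C$ if exactly one of its ends lies in $C$.

\begin{definition}
A descent family for a graph $\G$ and a window length $L$ is a family $\F$ of proper subsets of its node set, with a strict partial order $\prec$, such that:
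\begin{itemize}
\item[(D1)] For every set $S$ of nodes, $S$ or its complement is contained in a member of $\F$.
\item[(D2)] Let $C\in\F$, and let $\HH\subseteq\G$ be reciprocal with an arc crossing $C$. Then there are an arc $e$ of $\HH$ entering $C$ and a member $C'\prec C$ such that, for all maps $f_s,\dots,f_{s+L-1}$ of type $(\HH,e)$, $X(s)\subseteq C$ implies $X(s+L)\subseteq C'$.
\end{itemize}
\end{definition}

\begin{proposition}\label{p:des}
Let Assumptions \ref{a:1} and \ref{a:3} hold. Suppose that $\G_p[Q]$ has a descent family for the window length $L$, for every strong component $Q$ of $\G_p$. Then componentwise consensus is achieved. If, in addition, $\G_p$ is strongly connected and non-persistent arcs have zero weight, then (\ref{e:rate}) holds.
\end{proposition}
\pf Summing Assumption \ref{a:3} over consecutive windows shows that a set left by a persistent arc is also entered by one. Apply this to the set of nodes with a path in $\G_p$ to the tail of a given persistent arc. That set must contain the head as well, so $\G_p$ is reciprocal.

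Thus $\tilde A$ splits into diagonal blocks, one for each strong component. By Lemma \ref{l:red}, it suffices to prove consensus for the block of one component $Q$ with $|Q|\ge2$. Let $X$ be the voter process of this block. Choose $T\ge t_0$ with
\begin{equation}\label{e:T}
M^{N^2}\sum_{t\ge T}\varepsilon(t)\le\frac1{4N^2},
\end{equation}
taking $T=t_0$ if $\varepsilon\equiv0$. Form windows and rounds of type II for the block, starting at $T$. All rounds are finite, because $\G_p[Q]$ is strongly connected.

\smallskip\noindent{\it Step 1.} Suppose that $X(s)\subseteq C$ at the start of a window, where $C\in\F$ is nonempty. We claim that, with probability at least $p$, the process lies in a member $C'\prec C$ at the end of some window, no later than the end of the first complete round after $s$.

Number the windows from $s$ on by $k=1,2,\dots$. In window $k$, let $w_k$ be the largest flow of a persistent arc crossing $C$, and let $\varepsilon_k$ be the total flow of the non-persistent arcs. Let $m$ be the least index with $w_1+\dots+w_m\ge1/(2N^2)$. The $w_k$ of a complete round add up to at least $1/N^2$, so window $m$ ends within the stated time. Call $k\le m$ \emph{good} if $w_k>M^{N^2}\varepsilon_k$. By (\ref{e:T}),
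\begin{equation}\label{e:good}
\sum_{k\text{ good}}w_k\ge\frac1{4N^2}.
\end{equation}

For good $k$, apply Lemma \ref{l:thr} to the original weights, with $w=w_k$. Since $\theta>\varepsilon_k$, all arcs with flow at least $\theta$ are persistent. Those inside $Q$ therefore form a reciprocal graph $\HH\subseteq\G_p[Q]$, which has an arc crossing $C$. Take $e=(j,v)$ and $C'$ from (D2), and let $E_k$ be the event that the maps in window $k$ are of type $(\HH,e)$.

At some time $\tau$ in the window, $a_{vj}(\tau)\ge\theta/L$. The event $E_k$ occurs if $f_\tau(v)=j$ and, in all the other choices of the window, confident nodes choose themselves and diffident nodes use no arc outside $\HH$. These three requirements are independent, and the last has probability at least $1/2$. Hence
\[
\Pr(E_k)\ge\frac\theta L\cdot\eta^{NL}\cdot\frac12\ge8N^2p\,w_k.
\]

Let $F_k$ be the event that $E_k$ occurs and no arc crossing $C$ fires in windows $1,\dots,k-1$. The second requirement is independent of $E_k$, and has probability at least $1-N^2(w_1+\dots+w_{k-1})\ge1/2$. On $F_k$, the process is still inside $C$ when window $k$ starts, so it is inside $C'$ when that window ends. The events $F_k$ are disjoint, because an arc crossing $C$ fires on $E_k$. By (\ref{e:good}), their union has probability at least $p$.

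\smallskip\noindent{\it Step 2.} Start at the beginning of a round, with $X$ inside a member of $\F$. Apply Step 1 again after each successful descent, as long as the current member is nonempty. The Markov property allows this. If the first $r$ attempts succeed, they are completed within $r$ rounds. A chain in $\F$ has fewer than $2^N$ members, and the empty set is absorbing. So $X$ is empty after $2^N$ rounds with probability at least $p^{2^N}$.

By (\ref{e:dual}), the solution starting from the indicator of a subset of a member of $\F$ then has all its states in $[0,1-p^{2^N}]$. Replacing $x_i$ by $1-x_i$ does not change the disagreement. By (D1), the disagreement on $Q$ is therefore at most $1-p^{2^N}$ for every initial indicator vector. Any vector is a constant vector plus a nonnegative combination of indicators of its level sets, with coefficients adding up to its disagreement. Thus every $2^N$ rounds contract the disagreement on $Q$ by the factor $1-p^{2^N}$. Both assertions follow. \eop

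\subsection{Closed Sets}

Throughout this subsection $\G$ satisfies (G0) and (G2), and $\V$ denotes its node set. Call $C\subseteq\V$ \emph{closed} if
\[
B(Z)\subseteq C\quad\text{for every cycle $Z$ with }Z\cap\U\subseteq C.
\]
The empty set is closed by (G0). The smallest closed set containing a given set is obtained by adding basins one at a time. We show that the closed sets other than $\V$ form a descent family.

\begin{lemma}\label{l:cov}
For every $S\subseteq\V$, either $S$ or $\V\setminus S$ is contained in a closed set other than $\V$.
\end{lemma}
\pf We first show that, for cycles $Z$ and $Z'$ without a common confident node,
\begin{equation}\label{e:nest}
Z'\cap B(Z)\ne\emptyset\quad\Longrightarrow\quad B(Z')\subseteq B(Z).
\end{equation}
Since $Z'$ avoids $Z\cap\U$ and meets $B(Z)$, it lies in $B(Z)$. By (G2), $Z$ does not meet $B(Z')$. Each node of $B(Z')$ has a path to $Z'$ inside $B(Z')$, and this path avoids $Z$. This proves (\ref{e:nest}).

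Call a set \emph{spanning} if its only closed superset is $\V$. Suppose that $S$ and $T=\V\setminus S$ are both spanning, with $|T|$ as small as possible. Then $T\ne\emptyset$, so $S$ is not closed. Choose a cycle $Z_0$ with $Z_0\cap\U\subseteq S$ whose basin $B_0$ meets $T$. The set $S\cup B_0$ is spanning, so by minimality $T\setminus B_0$ is not. Let $C\ne\V$ be the smallest closed set containing $T\setminus B_0$.

Suppose that $C$ contains a confident node of $Z_0$. Build $C$ from $T\setminus B_0$, and let $B(Z)$ be the first added basin that contains such a node. The confident nodes of $Z$ were already present, so none of them lies on $Z_0$. By (\ref{e:nest}), $B_0\subseteq B(Z)\subseteq C$. Hence $T\subseteq C$, which is impossible because $T$ is spanning.

So $C\cup B_0$ misses the nonempty set $Z_0\cap\U$. Let $Z$ be any cycle with $Z\cap\U\subseteq C\cup B_0$. It shares no confident node with $Z_0$. If $Z$ meets $B_0$, then $B(Z)\subseteq B_0$ by (\ref{e:nest}). If not, then $Z\cap\U\subseteq C$ and $B(Z)\subseteq C$. Thus $C\cup B_0$ is a closed proper subset of $\V$ containing $T$, again a contradiction. \eop

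For a closed set $C$ and $d\in\D$, let $n_C(d)$ be the number of nodes reachable from $d$ in $\G[C\cup\D]$. This number depends on $C$ only through $C\cap\U$. We order closed sets by comparing the pairs
\[
\Big(|C\cap\U|,\ \sum_{d\in C\cap\D}N^{n_C(d)}\Big)
\]
lexicographically.

\begin{lemma}\label{l:des}
With this order, the closed sets other than $\V$ satisfy (D2) for every $L$.
\end{lemma}
\pf Let $C$ and $\HH$ be as in (D2), and put $W=C\cup\D$. An in-neighbor of a node of $B(Z)$ lies in $B(Z)$ or in $Z\cap\U$. Since $C$ is closed, we obtain:
\begin{itemize}
\item[($*$)] If $Z$ is a cycle of $\G[W]$, then the nodes of $B(Z)$ and all their in-neighbors lie in $C$. This applies in particular to the diffident nodes of $Z$.
\end{itemize}
Let $Y$ be the set of nodes reachable from $C$ in $\HH[W]$. Then $C\subseteq Y$ and $Y\setminus C\subseteq\D$. We will choose an arc $e=(j,v)$ of $\HH$ with $j\notin Y$ and $v\in C$, and put $C'=Y\setminus\{v\}$.

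Two facts hold for any such choice. First, $C'$ is closed. Indeed, if $Z\cap\U\subseteq C'$, then $Z$ is a cycle of $\G[W]$, and ($*$) gives $B(Z)\subseteq C$ and $v\notin B(Z)$. Second, under maps of type $(\HH,e)$, a process starting inside $C$ stays inside $Y$. Indeed, no arc of $\HH$ leads from $Y$ to a diffident node outside $Y$. It remains to arrange that $v\notin X(s+L)$ and $C'\prec C$.

\smallskip\noindent{\it Case 1: some arc of $\HH$ enters $Y$ at a confident node.} Take this arc as $e$. When it fires, $v$ is placed outside $X$. No other arc into $v$ fires, so $v$ stays outside. Also $C'$ has fewer confident nodes than $C$.

\smallskip\noindent{\it Case 2: there is no such arc.} Call a node of $C\cap\D$ \emph{exposed} if it has in-neighbors in $\HH$ and all of them lie outside $Y$. By ($*$), an exposed node lies on no cycle of $\G[W]$.

Let $y\in Y$, and suppose that its strong component $P$ in $\HH$ is not contained in $C$. We claim that $y$ is reachable in $\HH[Y]$ from an exposed node. Let $R$ be a source component of $\HH[Y]$ from which $y$ is reachable. As $\HH$ is reciprocal, $R\subseteq P$. If $R=P$, a node of $P\setminus C$ belongs to $Y\setminus C$. It is then diffident and has an incoming arc in $\HH$, so it lies on a cycle inside $P\subseteq W$. This contradicts ($*$). Hence $R\ne P$, and some arc of $\HH$ enters $R$, necessarily from outside $Y$. Its head $u$ is diffident by the case assumption, and lies on no cycle of $\G[W]$ by ($*$). So $R=\{u\}$, and no arc of $\HH[Y]$ enters $u$. The definition of $Y$ now gives $u\in C$, so $u$ is exposed, as claimed.

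The claim applies to the end in $C$ of an arc of $\HH$ crossing $C$, so exposed nodes exist. Let $v$ be an exposed node with the largest value of $n_C$, and let $e$ be any arc of $\HH$ into $v$. Once $e$ has fired, $v$ stays outside $X$, since all arcs of $\HH$ into $v$ start outside $Y$.

The claim also applies to each $d\in Y\setminus C$. So $d$ is reachable in $\G[W]$ from an exposed node $u$, and $u$ is not reachable from $d$ in that graph. Hence $n_C(d)<n_C(u)\le n_C(v)$, and
\[
\sum_{d\in Y\setminus C}N^{n_C(d)}<N^{n_C(v)}.
\]
Since $C'$ and $C$ have the same confident nodes, this gives $C'\prec C$. \eop

\subsection{Proof of Theorem \ref{t:2} (i) and (ii)}

\noindent{\it (Sufficiency and rate)} Properties (G0) and (G2) pass to subgraphs. By Lemmas \ref{l:cov} and \ref{l:des}, each strong component of $\G_p$ has a descent family. Proposition \ref{p:des} gives componentwise consensus and (ii). Being reciprocal, $\G_p$ is strongly connected whenever it has a directed spanning tree. With Lemma \ref{l:red}, this proves the statement on global consensus.

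\smallskip\noindent{\it (Necessity)} We find a strongly connected subgraph $\HH\subseteq\G$ that violates (G0) or (G1) on its own node set. If $\G$ violates (G0), take a cycle in $\D$. Otherwise let $Z_0$ and $Z_1$ be linked. For $c=0,1$, take a shortest path $P_c$ from $Z_{1-c}$ to $Z_c\cap\D$ that avoids $Z_c\cap\U$. Only its first node lies on $Z_{1-c}$. Let $\HH$ be the union of the two cycles and the two paths. It is strongly connected, and its only arc into a confident node of $Z_c$ is the arc of $Z_c$. So $Z_0$ and $Z_1$ are distinct enclaves of $\HH$ without a common confident node.

Apply Lemma \ref{l:per} to $\HH$, and let all other nodes keep their states. The resulting periodic sequence satisfies Assumption \ref{a:3}, and has a solution whose disagreement on $\HH$ stays at $1$. This solution does not converge. Its limit would be fixed by every matrix of the period, hence by their average, and so would be constant on the strongly connected graph $\HH$. \eop

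\section{Proof of Theorem \ref{t:3}}\label{s:p3}

\subsection{Proof of Theorem \ref{t:3} (i)}

Two nodes of a bidirectional graph lie in a common block exactly when they lie on a common cycle, cycles of length two included. The condition in (i) therefore says that no cycle contains two diffident nodes.

\smallskip\noindent{\it (Sufficiency)} This condition on cycles passes to subgraphs. By Proposition \ref{p:des}, it is enough to find a descent family, with $L=1$, for any digraph satisfying it. Take all proper subsets, ordered lexicographically by $(|C\cap\U|,|C|)$. Property (D1) is clear. Let $C$ and $\HH$ be as in (D2). Since $\HH$ is reciprocal, one of its arcs enters $C$.

If some entering arc $e=(j,v)$ has a confident head, then $C'=(C\cup\D)\setminus\{v\}$ satisfies (D2). Otherwise every arc of $\HH$ entering $C$ has a diffident head. Each arc of $\HH$ leaving $C$ lies on a cycle with an entering arc, so its own head is confident. Choose any entering arc $e=(j,v)$. Under a map of type $(\HH,e)$ no arc leaving $C$ fires, so $C'=C\setminus\{v\}$ satisfies (D2).

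\smallskip\noindent{\it (Necessity)} Let a cycle $Z$ contain diffident nodes $d\ne d'$. Give the state $1$ to the nodes of $Z$ from $d$ up to, but excluding, $d'$, and $0$ to all other nodes. At even times, $d$ and $d'$ copy their predecessors on $Z$, while the other nodes of $Z$ listen to their predecessors. At odd times, do the same on the reversed cycle. Each step exchanges the states of $d$ and $d'$ and changes nothing else. A cycle enters and leaves any set equally often, so Assumption \ref{a:3} holds with $L=1$ and $K=1/(1-\eta)$. \eop

\subsection{Proof of Theorem \ref{t:3} (ii)}

\noindent{\it (Sufficiency)} Let every diffident node be a leaf. As $\G$ is connected and $N\ge3$, the neighbor of a diffident node $d$ is confident. The only cycle through $d$ consists of these two nodes, and its basin is $\{d\}$. All other basins are empty. So (G0) and (G2) hold, and Theorem \ref{t:2} applies.

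\smallskip\noindent{\it (Necessity)} Let a diffident node $d$ have neighbors $a\ne b$, and start from $x_a=x_d=0$ and $x_b=1$. At even times, $a$ listens to $d$ while $d$ copies $b$. At odd times, $b$ listens to $d$ while $d$ copies $a$. Each of $a$ and $b$ hears only its own value, and $x_d$ alternates between $0$ and $1$. In a window of length $L\ge2$, each of the four arcs has flow between $(1-\eta)\lfloor L/2\rfloor$ and $\lceil L/2\rceil$. So Assumption \ref{a:3} holds with $K=2/(1-\eta)$. \eop

\section{Discussions}\label{s:disc}

The sufficiency results cover sequences outside the classes of \cite{No,BM,TN}. No arc has to be present at every step, and nonzero weights need no lower bound. If a diffident leaf copies its neighbor, the leaf's row is supported on one column that also has weight in another row, which violates balanced asymmetry. For $L\ge2$ the matrices may even have zero columns, which rules out a uniformly positive absolute probability sequence.

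Theorem \ref{t:2} refers to all persistent graphs inside $\G$. The next example shows that the criterion of Theorem \ref{t:1} does not carry over to cut-balance with a prescribed persistent graph.

\begin{example}\rm
Let $a,b,c$ be confident and $d$ diffident. Start with $x_c=1$ and all other states at $0$. We use a schedule of the kind introduced in \cite{Mo}. At stage $n=n_0,n_0+1,\dots$, node $b$ listens to $a$ for $n$ steps, $a$ listens to $b$ once, $b$ listens to $c$ for $n$ steps, and $c$ listens to $b$ once. Each of $x_a$ and $x_c$ moves by at most $\sum_{n\ge n_0}\eta^n$ in total, so consensus fails for large $n_0$.

After every step, insert six more: for $i=a,b,c$ in turn, $d$ copies $i$ and then $i$ listens to $d$. These steps leave $x_a,x_b,x_c$ unchanged, but they make Assumption \ref{a:3} hold with $L=7$ and $K=7/(1-\eta)$. The persistent graph satisfies (G0), and its only enclave is $\V$. On this persistent graph, arc-balance thus forces consensus and cut-balance does not.
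\end{example}

For fixed $K$, $L$ and $\eta$, the number of rounds that (\ref{e:rate}) needs to halve $\Psi$ is doubly exponential in $N$. The corresponding constant in \cite{X} is $e^{O(N\log N)}$. The second exponential cannot be removed from Theorem \ref{t:2}(ii).

\begin{example}\rm
Let $\eta=1/2$ and $N=2m+3$. The confident nodes are $o,u_0,u_1$, and for $c=0,1$ there are diffident nodes $d^c_1,\dots,d^c_m$. The arcs are $o\leftrightarrows d_i^c$ and $o\to u_c\to d_1^c$, together with $d_i^c\to d_{i+1}^c$ and $d_i^c\to d_{i+2}^c$ wherever these nodes exist. The graph is strongly connected and all cycles contain $o$, so (G0) and (G2) hold. Initially all states lie in $[0,1]$, and $u_c$ and $d_1^c$ have state $c$.

A period consists of phases $c=0,1$. Within a phase we omit the superscript. Let $z$ be the state of $d_1$ at the start of the phase, and mark $d_1$. While a marked node exists, take the marked node $d_i$ of largest index and perform two steps.
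\begin{enumerate}
\item Nodes $d_{i+1}$ and $d_{i+2}$, where they exist, copy $d_i$ and become marked. At the same time $d_i$ copies $o$ and loses its mark, and $o$ gives weight $1/6$ to each of these (at most three) nodes.
\item Node $o$ and every unmarked $d_j$ give each other weight $1/(2m)$.
\end{enumerate}
The phase ends with one step in which $d_1$ copies $u_c$, $u_c$ listens to $o$, and $o$ listens to $d_1$. Every matrix is either symmetric, or has a reciprocal graph whose arc weights are at least $1/6$ and sum to at most $7/2$. So Assumption \ref{a:3} holds with $L=1$ and $K=21$.

Marked nodes have state $z$. Suppose that $o$ and the unmarked $d_j$ are within $\delta$ of $z$. After the first step this still holds, and $o$ is within $5\delta/6$. After the second, they are all within $(1-1/(12m))\delta$. The number $T_i$ of iterations caused by a mark on $d_i$ satisfies $T_i=1+T_{i+1}+T_{i+2}$, with $T_{m+1}=T_{m+2}=0$. Hence $T_1\ge2^{\lfloor m/2\rfloor}$, and before the last step of the phase
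\[
|x_o-z|\le\beta:=\exp\big(-2^{\lfloor m/2\rfloor}/(12m)\big).
\]
By induction, after $n$ periods the states of $u_c$ and $d_1^c$ are within $n\beta/2$ of $c$. Every arc has flow at least $1/6$ per period, so a round of type II lasts at most six periods. Halving $\Psi$ therefore takes at least $1/(12\beta)$ rounds.
\end{example}

Finally, a spanning tree can be found in linear time, but the new criteria have no polynomial-time test unless $\mathrm P=\mathrm{NP}$. Property (G1) resembles quorum intersection in federated agreement systems, which is also hard to decide \cite{La}. The following is proved in Appendix B.

\begin{proposition}\label{p:np}
Given $\G$ and $\U$, deciding whether (G0) and (G1) both hold is coNP-complete. Deciding whether (G0) and (G2) both hold is coNP-complete, even with only two diffident nodes.
\end{proposition}

\section{Conclusions}\label{s:conc}

We have determined which agents must be self-confident in the windowed balance theorems: for a given persistent graph under arc-balance, and for a given network of possible persistent arcs under cut-balance. In both settings, periodic sequences already reveal every failure. On bidirectional networks, instantaneous reciprocity tolerates more diffident agents than delayed reciprocity does. Two variants of the cut-balance problem remain open: an exact criterion for $L=1$ on general digraphs, and one for a prescribed persistent graph.

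\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{l:thr}}

There are fewer than $N^2$ arcs, so for some $0\le r<N^2$ no arc has its flow in $[wM^{-r-1},wM^{-r})$. Put $\theta=wM^{-r}$, and let $\HH$ consist of the arcs with flow at least $\theta$. The other arcs have total flow less than $N^2\theta/M=\theta/(2KL)\le1/2$. Suppose that an arc $(j,i)$ of $\HH$ lies on no cycle of $\HH$, and let $S$ be the set of nodes with a path to $j$ in $\HH$. Then $(j,i)$ leaves $S$, and no arc of $\HH$ enters $S$. The outflow of $S$ is at least $\theta$ and its inflow is less than $\theta/K$, contrary to Assumption \ref{a:3}. \eop

\subsection*{B. Proof of Proposition \ref{p:np}}

A cycle in $\D$, a pair of enclaves or a pair of linked cycles can be checked in polynomial time. So both problems are in coNP.

Deciding whether a family of nonempty sets has two disjoint hitting sets is NP-complete; this is Set Splitting \cite{GJ}. Create a confident node for each element of the union, and a diffident node $d_E$ for each set $E$. Draw arcs into $d_E$ from the elements of $E$, and from $d_E$ to all elements. Then (G0) holds. The enclaves are exactly the sets consisting of a hitting set and all the nodes $d_E$. So (G1) fails if and only if two disjoint hitting sets exist.

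Given distinct nodes $a_0,b_0,a_1,b_1$ of a digraph, deciding whether there are node-disjoint paths from $a_0$ to $b_0$ and from $a_1$ to $b_1$ is NP-complete \cite{FHW}. Declare all nodes confident. For $c=0,1$, add a diffident node $d_c$ with arcs $b_c\to d_c\to a_c$ and $a_{1-c}\to d_c$. Then (G0) holds, and two disjoint paths close up to two linked cycles. Conversely, each of two linked cycles contains a diffident node, and every cycle through $d_c$ contains $a_c$. So the cycles can be labeled $Z_0,Z_1$, with $Z_c$ containing $d_c,a_c$ and avoiding $d_{1-c},a_{1-c}$. Then $Z_c$ enters $d_c$ from $b_c$, and deleting $d_0,d_1$ leaves the required paths. \eop

\end{document}
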